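# A short proof that d-separation implies Wiener separation in linear dynamic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Materassi and Salapaka (2014) showed that, in a well-posed linear network driven by mutually uncorrelated noises, d-separation identifies signals that a non-causal Wiener filter can ignore, even when the network has feedback loops. They also gave a causal counterpart. We prove both statements by one elementary argument, the causal one for causally well-posed networks. The error of an arbitrary estimator is expanded in the noises, and the terms on one side of a cut of the graph are deleted. What remains is the error of an estimator that uses only the separating signals and is at least as accurate. No spectral density is inverted or factored, the noise spectra may be singular, and the two side conditions of the original causal theorem are not needed. An example shows that causal links alone, without causal well-posedness, do not suffice.

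*Keywords:* Graphical models, d-separation, Wiener filtering, feedback

## 1. INTRODUCTION

When one signal of a network has to be estimated from others, it is useful to know from the interconnection structure alone which measurements are superfluous. For random variables on an acyclic graph, d-separation answers this question (Pearl, 1988; Lauritzen et al., 1990). The criterion remains valid for linear structural equations with cycles (Spirtes, 1995; Koster, 1999). Dynamical networks add two features: the noises have memory, and an estimator may be forbidden to use future samples.

Materassi and Salapaka (2014) carried the criterion over to well-posed Linear Dynamic Graphs. Their main result, Theorem 8, concerns non-causal estimators, and their Theorem 9 concerns causal ones. The proofs use four graph lemmas and a partition of the nodes into five blocks. They then follow two different routes, each ending in a lemma from (Materassi and Salapaka, 2012). A later article (Materassi and Salapaka, 2020) treats both cases under the assumption that every subnetwork is well-posed, or causally so. It first develops node marginalization, self-loop removal and a Markov blanket theorem, which again rests on the 2012 work.

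The shortest earlier route known to us combines the moral graph of Lauritzen et al. (1990) with the interpretation of zeros of the inverse spectral density (see Dahlhaus, 2000). It has five steps:

1. Convert d-separation into separation in the moral graph.
2. Pass to the ancestral submodel.
3. Compute the inverse spectral density of that submodel.
4. Turn a zero block of the inverse into a zero block of a Wiener filter.
5. Return from the enlarged sets of nodes to the given ones.

This route needs an invertible noise spectrum and does not cover causal filters.

The proof in this article keeps a short graph lemma in place of step 1 and an observation on ancestors in place of step 2. Steps 3–5, and the whole separate treatment of causal filters, are replaced by a one-line identity and Pythagoras' theorem. The saving comes from improving an arbitrary estimator, in the spirit of the Rao–Blackwell theorem, instead of computing the optimal one. The improvement only adds and multiplies entries of the link matrix $H$ and of $(I-H)^{-1}$. It therefore preserves causality whenever both matrices are causal.

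The auxiliary ideas are known. The graph lemma is one direction of the pruning test of Darwiche (2009), stated here with cycles allowed. Related criteria appear in (De Lara et al., 2021) and (Fritz and Klingler, 2023). We prove it by the rerouting device familiar from moralization. The use of the Cayley–Hamilton theorem to locate zeros of $(I-H)^{-1}$ also appears in (Materassi and Salapaka, 2020). Our contribution is the deletion of noise terms in Section 4, which we have not seen used for this theorem. The proof invokes none of the results cited above.

### NOTATION

- $V=\{1,\dots,n\}$: set of nodes, with node $i$ identified with the process $x_i$
- $i\to k$: edge with tail $i$ and head $k$
- $\mathbf E[\cdot]$: expectation
- $\Phi_e(z)$: spectral density matrix of the vector process $e$
- $cx=\sum_i c_i(z)x_i$: a row $c$ of transfer functions applied to a vector process $x$

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

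This section fixes the setting, which is that of (Materassi and Salapaka, 2014). Section 2.1 deals with graphs, Section 2.2 with the network model, and Section 2.3 with estimation.

### 2.1 d-Separation

**Definition 1.** (Paths, chains, colliders). In a directed graph $G$ on $V$, a *path* is a sequence of distinct nodes together with a choice of edge, of either orientation, between each two consecutive ones. A *chain* is a path whose edges all point forward. An inner node of a path is a *collider* if it is the head of both adjacent edges of the path, and a *non-collider* otherwise.

**Definition 2.** (Ancestors). Node $k$ is an *ancestor* of $i$ if a chain, possibly of length zero, leads from $k$ to $i$. The set of ancestors of the nodes in $U$ is written $an(U)$.

**Definition 3.** (d-Separation). Let $X,Y,Z\subseteq V$ be disjoint. A path is *blocked* if it has a non-collider in $Z$ or a collider outside $an(Z)$. We write $\mathcal I_G(X,Z,Y)$ if every path from $X$ to $Y$ is blocked.

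As is standard for cyclic graphs (Spirtes, 1995), a path records which of two opposite edges it uses. Thus $1\to2\to3$ has no collider even if $G$ also contains $3\to2$. Allowing paths to repeat nodes could only strengthen the hypothesis $\mathcal I_G(X,Z,Y)$, so that convention is covered as well.

### 2.2 Linear Dynamic Graphs

Let $\mathcal F$ be the ring of real-rational transfer functions with no poles on the unit circle. Let $\mathcal F^+$ be the subring of those whose expansion on the circle has the form $\sum_{m\ge0}h_mz^{-m}$.

**Definition 4.** (Linear Dynamic Graph). An LDG is a system

$$x=e+H(z)x, \tag{1}$$

where $H\in\mathcal F^{n\times n}$ has zero diagonal and $e$ is a zero-mean wide-sense stationary vector process. The matrix $\Phi_e$ is diagonal with entries in $\mathcal F$. The graph $G$ of the LDG has an edge $i\to k$ exactly when $H_{ki}\neq0$.

**Definition 5.** (Well-posedness). The LDG is *well-posed* if $T:=(I-H)^{-1}$ exists and has entries in $\mathcal F$. It is *causally well-posed* if both $H$ and $T$ have entries in $\mathcal F^+$.

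In either case $x=Te$ and $e=(I-H)x$.

### 2.3 Wiener separation

Filtered versions of $e$ carry the inner product $\langle u,v\rangle=\mathbf E[u(0)v(0)]$, processes at distance zero being identified. Since $\Phi_e$ is diagonal,

$$\langle f(z)e_k,\;g(z)e_l\rangle=0\qquad\text{for } k\ne l \text{ and } f,g\in\mathcal F. \tag{2}$$

Let $\mathcal K$ stand for $\mathcal F$ or $\mathcal F^+$. For $U\subseteq V$, put

$$\mathrm{span}_{\mathcal K}(U):=\Big\{\sum_{i\in U}f_i(z)x_i \;:\; f_i\in\mathcal K\Big\}.$$

The *Wiener estimate* of $x_j$ from $U$ is the minimizer of $\|x_j-q\|$ over $q\in\mathrm{span}_{\mathcal K}(U)$. It is called non-causal for $\mathcal K=\mathcal F$ and causal for $\mathcal K=\mathcal F^+$. As an orthogonal projection, it is unique when it exists.

**Definition 6.** (Wiener separation). The set $X$ is *Wiener-separated* from $Y$ given $Z$ if, for every $j\in X$, the function $q\mapsto\|x_j-q\|$ has the same minimizers on $\mathrm{span}_{\mathcal K}(Y\cup Z)$ as on $\mathrm{span}_{\mathcal K}(Z)$. We write $\mathcal I_W(X,Z,Y)$ for $\mathcal K=\mathcal F$ and $\mathcal I_{W^+}(X,Z,Y)$ for $\mathcal K=\mathcal F^+$.

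In other words, if either estimate exists, then both do and they coincide. This is the original definition, phrased so that no positivity of spectra has to be assumed.

## 3. A PRELIMINARY RESULT

Only one fact about graphs is needed. Given disjoint sets $X,Y,Z$, let $S:=an(X\cup Y\cup Z)$. Call an edge $i\to k$ *live* if $i\notin Z$ and $k\in S$.

**Lemma 1.** If $\mathcal I_G(X,Z,Y)$, then no path of live edges joins $X$ to $Y$.

**Proof.** Otherwise, take such a path with the fewest colliders. Each non-collider is the tail of a live edge, so it is not in $Z$. Since the path is blocked, it has a collider $k\notin an(Z)$. As $k\in S$, a chain leads from $k$ to $X$ or to $Y$, and by symmetry we may assume it leads to $Y$. This chain lies in $S$ and avoids $Z$, so its edges are live.

Follow the path from its end in $X$ until it first meets the chain, and then follow the chain. The result is a path of live edges from $X$ to $Y$. Its colliders are all colliders of the old path that come strictly before $k$, which contradicts minimality. $\square$

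## 4. MAIN RESULT

The next theorem treats non-causal and causal estimators together.

**Theorem 2.** Consider either a well-posed LDG with $\mathcal K=\mathcal F$, or a causally well-posed LDG with $\mathcal K=\mathcal F^+$. Suppose that $\mathcal I_G(X,Z,Y)$. Then for every $j\in X$ and every $q\in\mathrm{span}_{\mathcal K}(Y\cup Z)$ there is $q'\in\mathrm{span}_{\mathcal K}(Z)$ such that

$$\|x_j-q\|^2=\|x_j-q'\|^2+\|q'-q\|^2. \tag{3}$$

Consequently, $\mathcal I_W(X,Z,Y)$ holds in the first case and $\mathcal I_{W^+}(X,Z,Y)$ in the second.

**Proof.** Let $\chi_i=1$ if $i$ is in $X$ or is joined to $X$ by a path of live edges, and let $\chi_i=0$ otherwise. Then $\chi$ takes the same value at both ends of a live edge, and it vanishes on $Y$ by Lemma 1.

*Expand the error in the noises.* Write $x_j-q=cx$, where the row $c\in\mathcal K^n$ has $c_j=1$ and vanishes outside $\{j\}\cup Y\cup Z$. With $a:=cT\in\mathcal K^n$, we have

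$$x_j-q=ae,\qquad c=a(I-H).$$

By the Cayley–Hamilton theorem over the field of rational functions, $T$ is a polynomial in $H$ with scalar coefficients. Hence $T_{ik}$, like every $(H^m)_{ik}$, vanishes unless $k$ is an ancestor of $i$. It follows that $a_k=0$ for $k\notin S$.

*Delete the terms with $\chi_k=0$.* Define rows $a',c'\in\mathcal K^n$ by $a'_k:=\chi_ka_k$ and $c':=a'(I-H)$, so that $a'e=c'x$. Let $i\notin Z$. Whenever $a_kH_{ki}\neq0$, the edge $i\to k$ is live, so $\chi_k=\chi_i$. Therefore

$$c'_i=\chi_ia_i-\sum_k\chi_ka_kH_{ki}=\chi_i\Big(a_i-\sum_ka_kH_{ki}\Big)=\chi_ic_i. \tag{4}$$

The right side is $1$ for $i=j$. It is $0$ for every other $i\notin Z$, because $\chi$ vanishes on $Y$. Thus $a'e=x_j-q'$ for some $q'\in\mathrm{span}_{\mathcal K}(Z)$.

*Compare the errors.* The processes $x_j-q'=a'e$ and $q'-q=(a-a')e$ involve disjoint sets of noises. They are orthogonal by (2), which proves (3).

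If $q$ is optimal in $\mathrm{span}_{\mathcal K}(Y\cup Z)$, then (3) forces $q=q'$. So $q$ lies in the smaller space $\mathrm{span}_{\mathcal K}(Z)$ and is optimal there. Conversely, if $p$ is optimal in the smaller space, then $\|x_j-p\|\le\|x_j-q'\|\le\|x_j-q\|$ for every $q$ in the larger one. Hence the minimizers are the same. $\square$

The case $\mathcal K=\mathcal F$ is Theorem 8 of Materassi and Salapaka (2014).

Their Theorem 9 is stated for a "causal LDG". We take this to mean causally well-posed, which is the only notion of causality for LDGs defined in that paper. Section 5.3 shows that the statement is false if only $H$ is required to be causal.

Their Theorem 9 also has two side conditions. Let $Y'$ consist of the nodes of $S\setminus(X\cup Z)$ that are d-separated from $X$ by $Z$, and let $X':=S\setminus(Y'\cup Z)$. The conditions are that $I-H_{X'X'}$ and $I-H_{Y'Y'}$ have causal inverses. Theorem 2 needs neither.

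## 5. EXAMPLES

The examples illustrate the construction and its hypotheses. They play no part in the proof.

### 5.1 The construction on a loop

Consider a well-posed LDG on the ring $1\to2\to3\to4\to1$. Let $h_k$ be the transfer function on the edge entering $k$, and let $L:=h_1h_2h_3h_4$. Take $X=\{1\}$, $Y=\{3\}$ and $Z=\{2,4\}$. The live edges are $1\to2$ and $3\to4$, so the terms in $e_3$ and $e_4$ are deleted. For the estimator $q=x_3$, their coefficients in $x_1-q$ are

$$a_3=\frac{h_1h_4-1}{1-L},\qquad a_4=\frac{h_1(1-h_2h_3)}{1-L}.$$

The improved estimator is

$$q'=x_3+a_3(x_3-h_3x_2)+a_4(x_4-h_4x_3)=-a_3h_3x_2+a_4x_4.$$

The signal $x_3$ cancels, as (4) predicts.

### 5.2 A network with a singular subnetwork

Let

$$x_1=e_1+x_2,\quad x_2=e_2+x_1+x_3,\quad x_3=e_3+x_1,\quad x_4=e_4+x_3.$$

The first two equations give $x_3=-e_1-e_2$, and the other signals follow by substitution. Thus $T$ is a constant matrix and the LDG is causally well-posed.

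The set $Z=\{3\}$ d-separates $X=\{1\}$ from $Y=\{4\}$, so Theorem 2 applies. Here $X'=\{1,2\}$ and $I-H_{X'X'}$ is singular. The original causal theorem therefore does not cover this network.

### 5.3 Causal links are not enough

Let $e_1,\dots,e_5$ be mutually uncorrelated white noises of unit variance, and let

$$
\begin{aligned}
x_1&=e_1,\qquad x_2=e_2,\\
x_3&=e_3+z^{-1}x_1+(1-z^{-1})x_5,\\
x_4&=e_4+z^{-1}x_2+x_3,\\
x_5&=e_5+x_4.
\end{aligned}
$$

All links are causal and $\det(I-H)=z^{-1}$. The LDG is thus well-posed, but not causally well-posed.

Take $X=\{1\}$, $Y=\{2\}$ and $Z=\{3,4,5\}$. The only paths from $1$ to $2$ are $1\to3\to4\leftarrow2$ and $1\to3\leftarrow5\leftarrow4\leftarrow2$. Each has a non-collider in $Z$, so $\mathcal I_G(X,Z,Y)$ holds. The two side conditions also hold, since $X'=\{1\}$ and $Y'=\{2\}$.

Adding the equations for $x_3,x_4,x_5$ and substituting back gives

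$$
\begin{aligned}
x_5(t)&=e_1(t)+e_2(t)+e_3(t+1)+e_4(t+1)+e_5(t+1),\\
x_4(t)&=x_5(t)-e_5(t),\\
x_3(t)&=x_4(t)-e_4(t)-e_2(t-1).
\end{aligned}
$$

For every $t\le0$, the variable $x_1(0)-x_5(0)/5$ is uncorrelated with $x_5(t)$, $e_5(t)$, $e_4(t)$ and $e_2(t-1)$. It is therefore also uncorrelated with $x_4(t)$ and $x_3(t)$. Hence the causal Wiener estimate of $x_1$ from $Z$ is $x_5/5$, with mean square error $4/5$.

The causal estimator $(x_5-x_2)/4$, which uses $Y$, has mean square error $3/4$. Thus $\mathcal I_{W^+}(X,Z,Y)$ fails.

## 6. CONCLUSIONS

In a well-posed LDG, d-separation of $X$ and $Y$ by $Z$ divides the noises into two groups. Given an estimator of a node of $X$ from $Y\cup Z$, deleting one group from its error eliminates the signals in $Y$ and cannot increase the variance. This proves the non-causal separation theorem. For causally well-posed LDGs the same computation proves the causal one, with no conditions on subnetworks.
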